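# The convexity-preserving quasi-interpolation operators with several inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a linear operator using only point values can approximate functions of $d\ge2$ variables if it must map convex functions to convex functions. Suppose that the samples lie on the grid of step $1/n$ in a cube, and that accuracy and convexity are required on the concentric cube of half the side. The exact order on the class $\mathrm{Lip}\,\alpha$ is then $n^{-2\alpha/(\alpha+3)}$ for $\alpha\le1$, $n^{-\alpha/2}$ for $1\le\alpha\le2$, and $n^{-1}$ for $\alpha\ge2$. It is attained by positive operators built from the logistic function. For $N$ freely chosen nodes, bounded Lebesgue constants, $1\le\alpha\le2$ and $d\ge5$, the order is $N^{-\alpha/(2d-1)}$ up to logarithms. For $d=2,3,4$ our bounds for free nodes do not match, but they show that grids are not optimal. These upper bounds are also attained by logistic networks with one hidden layer and an affine term.

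*Keywords:* Approximation; Sigmoidal function; Neural networks; Quasi-interpolation; Convexity; Saturation

## 1. Introduction

Let
$$s(x)=\frac1{1+e^{-x}},\qquad \phi(x)=\tfrac12\big(s(x+1)-s(x-1)\big).$$
Chen and Cao [1] studied the operators $\sum_kf(k/n)\phi(nx-k)$. They bounded the error by the modulus of continuity $\omega(f,n^{-1/2})$ and an exponentially small term, showed that monotone data give a monotone output, and raised the problem of several inputs.

Tensor products carry the error estimate and coordinatewise monotonicity over to several variables. They do not preserve convexity. Our aim is to find operators that do, and to determine the loss of accuracy that convexity forces.

Let $d\ge2$, $\Omega=[-2,2]^d$ and $K=[-1,1]^d$. A *sampling operator* with a finite node set $X\subset\Omega$ is a map
$$Lf(x)=\sum_{y\in X}f(y)B_y(x),$$
where the $B_y$ are arbitrary continuous functions. It is *positive* if all $B_y\ge0$. It *preserves convexity on $K$* if $Lf$ is convex on $K$ whenever $f$ is convex on $\Omega$.

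For $\alpha=k+\beta$, with an integer $k\ge0$ and $0<\beta\le1$, let $\|f\|_\alpha$ be the norm of $\mathrm{Lip}\,\alpha=C^{k,\beta}(\Omega)$. Put
$$e_\alpha(L)=\sup_{\|f\|_\alpha\le1}\ \max_K|Lf-f| .$$

The first main result, Theorem 1 in Section 3, gives the exact order of the least $e_\alpha(L)$ among convexity-preserving operators on a grid, for every $\alpha>0$. For Lipschitz functions it is $n^{-1/2}$. Thus the square root in the estimate of [1], which can be removed in one variable, cannot be removed for any sampling operator on a grid that preserves convexity in several variables. Theorem 2 treats the whole cube $\Omega$, up to a logarithm.

The second main result, Theorem 3 in Section 4, concerns free nodes and operators with bounded Lebesgue constants. For $1\le\alpha\le2$ it determines the optimal exponent when $d\ge5$. Section 5 realizes the rates on $K$ by neural networks. The operators are constructed in Section 2.

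## 2. The logistic smoothing of variable width

The constants $C,c>0$ depend only on $d$ and $\alpha$, unless indicated otherwise. Throughout, $\delta>0$ is sufficiently small, and $\lambda=C_0\log(1/\delta)$ with $C_0=C_0(d)$ sufficiently large. For a unit vector $v$ we write $y_v=v\cdot y$ and $y_\perp=y-y_vv$.

Let $Z$ be a random vector with density $\rho(z)=\prod_is'(z_i)$. For $x\in\Omega$ define
$$\sigma(x)=\delta(1+|x|^2),\qquad W(x,y)=\sigma(x)^{-d}\rho\Big(\frac{y-x}{\sigma(x)}\Big),$$
$$Sg(x)=\int_{\mathbb R^d}W(x,y)g(y)\,dy=\mathbb E\,g(x+\sigma(x)Z).$$
Since $s'=s(1-s)$, we have $|\partial^\beta\rho|\le C_\beta\rho$ and $\rho(z)\le e^{-|z|}$. Hence, with $z=(y-x)/\sigma(x)$,
$$|\partial_x^\beta W|\le C_\beta(\delta^{-1}+|z|)^{|\beta|}W,\qquad W(x,y')\asymp W(x,y)\quad\text{if }|y-y'|=O(\delta).\tag{2.1}$$
In particular, $|\nabla_x^2W|\le C\delta^{-2}W$ for $y\in\Omega$.

Second derivatives of convex functions are understood as measures. We compute with smooth functions, and the general case follows by mollification.

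**Lemma 1.** *Let $g$ be convex on $\mathbb R^d$, $a\in\mathbb R^d$ and $r>0$. There is an affine function $\ell$ with $\ell(a)=g(a)$ such that*
$$0\le g-\ell\le Cr^{2-d}\int_{|y-a|\le2r}\Delta g\qquad\text{on }B(a,r).$$

**Proof.** Subtract the tangent at $a$, so that $g\ge0=g(a)$. The mean $\mu(r)$ of $g$ over the sphere of radius $r$ about $a$ is convex and nondecreasing, and $\mu(0)=0$. Therefore
$$\mu(r)\le r\mu'(r)=Cr^{2-d}\int_{B(a,r)}\Delta g.$$
For $y\in B(a,r)$, the value $g(y)$ is at most the mean of $g$ over $B(y,r)$, which is at most $2^d\mu(2r)$. □

The next lemma is the reason for varying the width. Curvature of $g$ in any one direction produces curvature of $Sg$ in all directions.

**Lemma 2.** *Let $g$ be convex on $\mathbb R^d$ with Lipschitz constant $G$. Let $x\in\Omega$, $|v|=1$, and put*
$$m=\int W(x,\cdot)\,\Delta g,\qquad m_v=\int W(x,\cdot)\,\partial_v^2g .$$
*Then $m\le CG/\delta$, and*
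$$\partial_v^2Sg(x)\ge2\delta^2m,\tag{2.2}$$
$$\partial_v^2Sg(x)\ge c\lambda^{-2}m_v+\delta^2m-\delta^4G.\tag{2.3}$$

**Proof.** Integration by parts gives the bound for $m$. Write $Y=x+\sigma Z$ and $V=v+(\partial_v\sigma)Z$. Then
$$\partial_v^2Sg=\mathbb E\,[V^T\nabla^2g(Y)V]+2\delta\,\mathbb E\,[Z\cdot\nabla g(Y)]=:T_1+T_2,$$
and $T_1\ge0$.

For $t\ge0$ we have $-s''(t)/s'(t)=\tanh(t/2)\le t$. It follows that $\int_z^\infty ts'(t)\,dt\ge s'(z)$ for $z\ge0$, and hence for all $z$, because both sides are even. Integration by parts now gives
$$\mathbb E\,[Z_i\partial_ig(Y)]\ge\sigma\,\mathbb E\,\partial_i^2g(Y).$$
So $T_2\ge2\delta^2m$, which proves (2.2).

Since $\nabla^2g$ is positive semidefinite,
$$T_1\ge\tfrac12m_v-C\delta^2\,\mathbb E\,[|Z|^2\Delta g(Y)].$$
Every ball of radius $\delta$ has $\Delta g$-mass at most $CG\delta^{d-1}$. Thus the last expectation is at most $\lambda^2m+CG\delta^{-1}e^{-\lambda/2}$. Using $T_1\ge c\lambda^{-2}T_1$ with a small $c$, and adding $T_2$, we obtain (2.3). □

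We now construct the operators. Choose parameters
$$0<h\le\delta,\qquad\delta^2\le p\le\tfrac12,\qquad\lambda\delta\le\tau\le1,$$
and write $\Omega_\tau=[-2+\tau,2-\tau]^d$, so that $\Omega_1=K$.

Let $U$ be the union of the cubes $Q=h(k+[0,1)^d)$, $k\in\mathbb Z^d$, that lie in $\Omega_{\tau/2}$. For each such $Q$ choose a shift $a_Q\in[0,h)^d$. On $Q$, let $If$ be the piecewise multilinear interpolant of $f$ on the grid $a_Q+h\mathbb Z^d$. This uses at most $3^d$ nodes for each $Q$, all lying in $\Omega_{\tau/4}$.

With sums over the vertices $a$ of $\Omega$, put
$$Pf(y)=2^{-d}\sum_af(a)\Big(1+\frac{a\cdot y}4\Big),\qquad D(f)=2^{-d}\sum_af(a)-f(0).$$
Let $Jf=If$ on $U$ and $Jf=Pf$ on $\mathbb R^d\setminus U$. Our operator is
$$Lf(x)=(1-p)\,SJf(x)+p\Big(f(0)+\frac{1+|x|^2}{4d+2}\,D(f)\Big),\qquad x\in\Omega_\tau.\tag{2.4}$$

If all shifts vanish, the coefficient in $SJf$ of a sample $f(hk)$ with $hk$ interior to $U$ is
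$$\prod_{i=1}^d\int_0^1\Big[s\Big(\frac{x_i-h(k_i-\xi)}{\sigma(x)}\Big)-s\Big(\frac{x_i-h(k_i+1-\xi)}{\sigma(x)}\Big)\Big]d\xi .$$
This is an averaged product of bell functions like $\phi$, with a slope that depends on $x$.

**Lemma 3.** *The operator (2.4) is a positive sampling operator on $\Omega_\tau$. It reproduces constants and maps affine functions to affine functions. On $\Omega_\tau$,*
$$|Lf-f|\le C(\delta^\alpha+p)\|f\|_\alpha,\qquad0<\alpha\le2.$$
*If $p\le\delta$, then also $|Lf-f|\le C\omega(f,\delta)$ on $\Omega_\tau$ for all $f\in C(\Omega)$.*

**Proof.** Each of $I,P,S$ reproduces affine functions, and $D$ annihilates them. Write $SJf=\sum_yf(y)T_y$. The coefficients $T_y$ are nonnegative except possibly at the vertices. There they are $O(\delta^3)$, because $\Omega_\tau$ has distance at least $\lambda\delta/4$ from the complement of $U$. The second term of (2.4) gives each vertex, and the origin, a weight at least $cp\ge c\delta^2$. So $L$ is positive.

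We have $\sum_y|T_y(x)|\,|y-x|^\alpha\le C\delta^\alpha$ for $0<\alpha\le2$. Subtracting the Taylor polynomial at $x$ of degree less than $\alpha$ gives the first estimate. The second follows from the case $\alpha=1$ of this moment bound and from $\omega(f,t)\le(1+t/\delta)\,\omega(f,\delta)$. □

We end the section with a formula for the curvature of $Lf$. Let $f$ be convex on $\Omega$. Subtracting an affine function changes neither $\nabla^2Lf$ nor $D=D(f)$, so we may assume that $f\ge0=f(0)$. Then $0\le f\le2^dD$, and $|f-Pf|\le CD$ on $\Omega$.

Let $g$ be the supremum of the affine functions supporting $f$ at points of $\Omega_{\tau/4}$. It is convex on $\mathbb R^d$, equals $f$ on $\Omega_{\tau/4}$, and has Lipschitz constant $G\le CD/\tau$. Let
$$\Lambda_h(y)=\prod_ih^{-1}(1-|y_i|/h)_+,$$
and let $g_1$ be either $g$ or $g*\Lambda_h$. By (2.1), the part of $\partial_v^2S(Jf-g_1)$ that comes from the complement of $U$ is $O(\delta^{-3}e^{-c\lambda}D)$ on $\Omega_\tau$. Consequently
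$$\partial_v^2Lf(x)\ge(1-p)\Big(\partial_v^2Sg_1(x)+\int_U(Ig-g_1)\,\partial_v^2W(x,y)\,dy\Big)+\frac{pD}{2d+1}-\delta^3D.\tag{2.5}$$
Here and below, the derivatives of $W$ are taken in $x$.

## 3. The quasi-interpolation operators on a grid

Let $X_n=\Omega\cap n^{-1}\mathbb Z^d$. Multilinear interpolation on $X_n$ has error $O(n^{-\alpha})$ for $\alpha\le2$. In one variable it preserves convexity. In several variables the convex envelope of the data has the same accuracy for convex $f$, but it is not linear in the data.

Multivariate versions of the operators of [1] were developed by Anastassiou [2] and by Costarelli and Spigler [3]. They use a fixed product kernel; compare Remark 1 below. The multivariate Bernstein operators are known not to preserve convexity, which led to the study of stronger conditions on the data [4,5]. Related obstructions caused by a fixed mesh are known for convex finite elements [6] and for difference schemes of positive type [7].

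Without the requirement of a linear sampling rule, much more is known. Shvedov [8] treated convex polynomial approximation. Convex networks are studied in [9,10]. Bonito et al. [11] determined optimal recovery rates for convex functions from samples, allowing nonlinear methods. We know of no earlier determination of the optimal order for linear sampling operators that preserve convexity in several variables.

Two ingredients of (2.4) have precedents. Restoring convexity with a small quadratic term is a standard device. The effect of a variable diffusion coefficient on convexity has been studied for parabolic equations [12].

**Theorem 1.** *Let $d\ge2$ and $\alpha>0$. Among all sampling operators with nodes $X_n$ that preserve convexity on $K$,*
$$\inf_Le_\alpha(L)\asymp\begin{cases}n^{-2\alpha/(\alpha+3)},&0<\alpha\le1,\\ n^{-\alpha/2},&1\le\alpha\le2,\\ n^{-1},&\alpha\ge2.\end{cases}$$
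*These orders are attained by positive operators. Moreover, every such $L$ has error at least $c/n$ on $K$ for some monomial of degree at most four.*

The lower bounds assume neither positivity, nor locality, nor any bound on the functions $B_y$. For $\alpha\ge1$ the optimal order is the square root of the order of multilinear interpolation.

**Theorem 2.** *Let $d\ge2$ and $n\ge2$. There is a positive sampling operator with nodes $X_n$ that preserves convexity on all of $\Omega$ and satisfies*
$$\max_\Omega|Lf-f|\le C\,\omega(f,n^{-1/2}\log n),\qquad f\in C(\Omega).$$
*Conversely, let $\omega$ be a concave modulus of continuity. Every sampling operator with nodes $X_n$ that preserves convexity on $\Omega$ has error at least $c\,\omega(n^{-1/2})$ on $\Omega$ for some $f$ with $\omega(f,\cdot)\le\omega$.*

We may assume that $n$ is large. For bounded $n$, the operator $f\mapsto f(0)$ gives the upper bounds. The lower bounds for bounded $n$ follow from those for a fixed multiple $kn$, since $X_n\subset X_{kn}$.

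**Proof of the upper bounds.** In (2.4) take $h=1/n$ and $a_Q=0$, and use (2.5) with $g_1=g$. By Lemma 1, on each $Q$ we have $|Ig-g|\le Ch^{2-d}\int_{Q^*}\Delta g$, where $Q^*$ is a concentric ball of radius $Ch$. Summing over $Q$ and using (2.1), we find that the integral in (2.5) has modulus at most $Ch^2\delta^{-2}m$.

Suppose that
$$h^2\le c_1(\delta^4+p\tau\delta^3).\tag{3.1}$$
Since $m\le CD/(\tau\delta)$, this modulus is at most $Cc_1(\delta^2m+pD)$. If $c_1$ is small, (2.2) and (2.5) give
$$\partial_v^2Lf\ge c\,p\,D(f)\ge0\quad\text{on }\Omega_\tau,\qquad|v|=1,\tag{3.2}$$
for every convex $f$.

For Theorem 1 let $\tau=1$. If $\alpha\le1$, take $\delta=Cn^{-2/(\alpha+3)}$ and $p=\delta^\alpha$. If $\alpha\ge1$, take $\delta=Cn^{-1/2}$ and $p=\delta^2$. In both cases (3.1) holds, and Lemma 3 gives the stated error.

For Theorem 2 take $\delta=Cn^{-1/2}$, $p=\delta^2$ and $\tau=\lambda\delta$. The function $x\mapsto Lf((1-\tau/2)x)$ is defined on all of $\Omega$, and it is convex when $f$ is. Its distance from $f$ is at most $C\omega(f,\tau)$. □

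The lower bounds come from aliasing. On the grid, a fast oscillation across a slightly tilted line coincides with a slow oscillation along that line.

Let $H(t)=t^2$ for $0\le t\le3$ and $H(t)=6t-9$ for $t\ge3$. Let $\zeta$ be a smooth function supported in $[-1,1]$ with $\zeta(0)=1$. Given $\delta\ge1/n$ and $t_0\in\mathbb R$, put
$$\theta=\frac1{2\pi n\delta},\qquad t=y_2-\theta y_1-t_0,$$
$$f_1(y)=\zeta(t/\delta)\cos(y_1/\delta),\qquad q(y)=H\big((1+t/\delta)_+\big),$$
$$\Gamma=\{(\xi,t_0+\theta\xi,0,\dots,0):|\xi|\le1\}.$$

**Lemma 4.** *Let $L$ have nodes $X_n$, and suppose that $Lf$ is convex on $\Gamma$ for every convex $f$. If $\delta$ is small and $|Lf_1-f_1|\le1/4$ on $\Gamma$, then*
$$\max_\Gamma|Lq-q|\ge c\,n^{-2}\delta^{-4}.$$

**Proof.** On $X_n$ the function $f_1$ equals
$$f_2=\zeta(t/\delta)\cos\big(2\pi n(t+t_0)\big).$$
This function depends only on $t$. Its second derivative is $O(n^2)$ and is supported in $|t|\le\delta$, where $q''=2\delta^{-2}$. So $Cn^2\delta^2q\pm f_2$ are convex, and hence $Cn^2\delta^2Lq\pm Lf_1$ are convex on $\Gamma$.

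On $\Gamma$ we have $f_1=\cos(\xi/\delta)$ and $q=1$. At $\xi=2\pi k\delta$, the central second difference of $Lf_1$ with step $\pi\delta$ is at most $-3$. The same difference of $Lq$ is therefore at least $c(n\delta)^{-2}$. Thus the slope of the convex function $Lq$ increases by at least $cn^{-2}\delta^{-3}$ across each of $c/\delta$ nonoverlapping intervals in $[-\frac12,\frac12]$. On the other hand, its slope on $[-\frac12,\frac12]$ has modulus at most $4\max_\Gamma|Lq-1|$. □

**Proof of the lower bounds.** First let $\alpha\le2$, $\varepsilon=e_\alpha(L)$ and $t_0=0$. We have
$$\|f_1\|_\alpha\le C\delta^{-\alpha},\qquad\|q\|_\alpha\le C\delta^{-\max(1,\alpha)}.$$
Take $\delta=\max\{1/n,(4C\varepsilon)^{1/\alpha}\}$. If $\delta$ is not small, there is nothing to prove. Otherwise Lemma 4 gives
$$n^{-2}\le C\delta^{4+\alpha-\max(1,\alpha)}.$$
For large $n$ this excludes $\delta=1/n$, and it gives the lower bounds of Theorem 1 for $\alpha\le2$.

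For Theorem 2 take $\delta=n^{-1/2}$ and $t_0=2-3\delta$. Then $\Gamma\subset\Omega$, and $t\le4\delta$ on $\Omega$. So $f_1$ and $q$ are bounded by $C$ on $\Omega$ and have Lipschitz constants at most $C/\delta$. By concavity, their moduli of continuity are at most $C\omega(\cdot)/\omega(\delta)$. By Lemma 4, the error on one of the two is at least $c$. This proves Theorem 2.

Finally, let $\varepsilon$ be the largest error on $K$ for the monomials of degree at most four. Take $\delta=n^{-1/2}$ and $t_0=0$. For every $a\in\mathbb R$, the functions
$$2\pi^2nt^2+\delta^2\cos(2\pi nt+a/\delta),\qquad\frac n{24}(y_1-a)^4-\frac{y_1^2}2-\delta^2\cos\frac{y_1-a}\delta$$
are convex, because $1-u^2/2\le\cos u\le1$. On $X_n$ their sum equals the polynomial
$$R_a=2\pi^2nt^2+\frac n{24}(y_1-a)^4-\frac{y_1^2}2=\sum_{k=0}^4a^kR^{(k)}.$$
The $R^{(k)}$ have degree at most four and coefficients $O(n)$.

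Let $u_k(\xi)$ be the restriction of $LR^{(k)}$ to $\Gamma$. Then $\sum_ka^ku_k$ is convex for every $a$. Fix a smooth $\chi\ge0$ with compact support in $(-1,1)$ and $\int\chi=1$. Mollify the $u_k$, put $a=\xi$ in the inequality $\sum_ka^ku_k''(\xi)\ge0$, integrate against $\chi$, and pass to the limit. This gives
$$\sum_k\int(\xi^k\chi)''\,u_k\,d\xi\ge0 .$$
If each $u_k$ is replaced by the restriction of $R^{(k)}$, the left side changes by at most $Cn\varepsilon$ and becomes $-1$. Hence $\varepsilon\ge c/n$. This also gives the lower bound for $\alpha>2$, and Theorem 1 is proved. □

**Remark 1.** No kernel gives a convexity-preserving analogue on $\mathbb R^d$ of the operator of [1]. Let $\Phi$ be continuous, with $\sum_k\Phi(x-k)=1$ and $\sup_x\sum_k(1+|x-k|)|\Phi(x-k)|<\infty$. Suppose that $Lf=\sum_kf(k/n)\Phi(n\,\cdot-k)$ is convex for every convex Lipschitz $f$. On the line $\{(\xi,\theta\xi,0,\dots,0)\}$, with $t_0=0$, the function $Lq$ is bounded and convex, hence constant. As in Lemma 4, $Lf_1$ is then affine and bounded there, hence constant. But $|Lf_1-f_1|=O(1/(n\delta))$, which is a contradiction for large $\delta$.

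## 4. The quasi-interpolation operators with free nodes

In terms of the number $N$ of nodes, Theorem 1 gives the order $N^{-\alpha/(2d)}$ for $1\le\alpha\le2$. Without convexity the order is $N^{-\alpha/d}$. Lemma 4 depends on the arithmetic of the grid, so one may ask whether other nodes recover the loss. They recover only part of it. Put
$$\gamma_d=\min\Big\{\frac5{9d},\frac1{2d-1}\Big\}.$$
Then $\gamma_d>1/(2d)$, and $\gamma_d=1/(2d-1)$ for $d\ge5$.

**Theorem 3.** *Let $d\ge2$, $1\le\alpha\le2$ and $N\ge2$.*

*(a) There is a positive sampling operator with at most $N$ nodes that reproduces constants, preserves convexity on $K$, and satisfies*
$$e_\alpha(L)\le C\,(N^{-\gamma_d}\log^2N)^\alpha .$$

*(b) If a sampling operator with at most $N$ nodes preserves convexity on $K$, and $\sum_y|B_y|\le M$ on $K$ for some $M\ge1$, then*
$$e_\alpha(L)\ge c\,(M^dN)^{-\alpha/(2d-1)}.$$

The operator in (a) has $M=1$, so the exponents agree for $d\ge5$. We have not determined the optimal exponent for $d=2,3,4$. The nodes in (a) are chosen by stratified random sampling, as in discrepancy theory [13].

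**Proof of (a).** In (2.4) take
$$\tau=1,\qquad p=\delta^2,\qquad h=\delta^{1/(d\gamma_d)}\lambda^{-2}.$$
There are $O(h^{-d})$ nodes. By Lemma 3, it is enough to find shifts for which $L$ preserves convexity. Choose the $a_Q$ independently and uniformly. Then $\mathbb E\,Ig=g*\Lambda_h$, and we use (2.5) with $g_1=g*\Lambda_h$.

Fix $x\in K$ and $|v|=1$, and put $w(z)=\delta^{-2}W(x,z)$. The integral in (2.5) is $\mathcal E(g)$, where $\mathcal E=\sum_Q\mathcal E_Q$ and
$$\mathcal E_Q=\nu_Q-\mathbb E\nu_Q,\qquad\nu_Q(u)=\int_QIu(y)\,\partial_v^2W(x,y)\,dy .$$
The measures $\mathcal E_Q$ are independent, have mean zero, and annihilate affine functions. The measure $\nu_Q$ has mass $O(h^dw(y))$ at each of the $3^d$ nodes $y$ belonging to $Q$. Each of these nodes is uniformly distributed in $Q$ or in a neighbouring cube.

*Step 1: decomposition of $g$.* Let $b=\delta\lambda^{-2}$ and $n_r=br^{d-1}/h^d$, and define $r_0$ by $n_{r_0}=1$. Since $1/(d\gamma_d)=\max\{9/5,\,2-1/d\}$, we have $r_0\le h\le b$ and
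$$r_0^2+h^{5/2}b^{-1/2}\le2\delta^4\lambda^{-4}.\tag{4.1}$$

Take smooth radial probability densities $\chi$ on $\mathbb R$ and $\psi$ on $\mathbb R^{d-1}$, supported in the unit balls. Put $\tilde\psi(u)=\int_{|u|}^\infty t\psi(t)\,dt$, where $\psi(t)$ is the radial profile. Define
$$\psi_r(y)=b^{-1}r^{1-d}\chi(y_v/b)\,\psi(y_\perp/r),$$
and define $\tilde\psi_r$ from $\tilde\psi$ in the same way. Since $\nabla\tilde\psi=-u\psi$, we have $\partial_r\psi_r=r\Delta_\perp\tilde\psi_r$. Thus
$$g=(g-g*\psi_{r_0})-\int_{r_0}^br\,(\Delta_\perp g)*\tilde\psi_r\,dr+g*\psi_b.\tag{4.2}$$

Taylor's formula at the centre $c_Q$ of $Q$ gives $\mathcal E_Q(g*\psi_b)=\int\langle\nabla^2g(z),M_Q(z)\rangle\,dz$, where
$$M_Q(z)=\int\!\!\int_0^1(1-\xi)\,\psi_b\big(c_Q+\xi(y-c_Q)-z\big)\,(y-c_Q)(y-c_Q)^T\,d\xi\,d\mathcal E_Q(y).$$

*Step 2: choice of the shifts.* Let
$$T(z)=\{y:|(y-z)_v|\le3b,\ |(y-z)_\perp|\le3r_0\}.$$
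We claim that, for some choice of the shifts, the following hold for all $x\in K$, $|v|=1$, $z\in\Omega$ and $r_0\le r\le b$:

(i) $T(z)$ contains at most $C\lambda$ nodes of $I$;

(ii) $|\mathcal E(\tilde\psi_r(\cdot-z))|\le C\lambda\,w(z)\,n_r^{-1/2}\min\{1,h^2/r^2\}+\delta^4$;

(iii) $\|\sum_QM_Q(z)\|\le C\lambda\,w(z)\,h^2(h/b)^{d/2}+\delta^4$.

We use Bernstein's inequality in the following form. Suppose that independent centred variables are bounded by $B$ and have total variance at most $CkB^2$, where $k\ge1$. Then their sum exceeds $tB\sqrt k$ in modulus with probability at most $2e^{-ct}$, for $t\ge1$.

First fix the parameters.

- In (i), the count is a sum of independent variables with values in $[0,3^d]$. Its mean is $O(1)$, because $T(z)$ has volume $O(h^d)$.
- In (ii), by (2.1), each summand is $O(w(z)/n_r)$. The expected number of nodes in the support of $\tilde\psi_r(\cdot-z)$ is $O(n_r)$, so we may take $k=n_r$. If $r\ge h$, only $O(n_r)$ summands are nonzero. Each then gains a factor $h^2/r^2$, because $\mathcal E_Q$ annihilates affine functions.
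- In (iii), there are $O((b/h)^d)$ nonzero summands, each with entries $O(w(z)h^{d+2}b^{-d})$.

With $t$ a large multiple of $\lambda$, each estimate fails with probability less than any prescribed power of $\delta$. Both sides of (ii) and (iii) are Lipschitz functions of $(x,v,z,r)$ with constants at most $\delta^{-C}$, uniformly in the shifts. A union bound over a net of $\delta^{-C'}$ parameter values therefore proves (ii) and (iii), the terms $\delta^4$ accounting for the passage from the net. For (i), use doubled cylinders at the points of the net. This proves the claim.

*Step 3: the three terms of (4.2).* Apply Lemma 1 after rescaling by $b$ along $v$ and by $r_0$ across $v$. Since $br_0^{d-1}=h^d$, we get
$$0\le(g*\psi_{r_0}-g)(y)\le Ch^{-d}\int_{T(y)}\big(b^2\partial_v^2g+r_0^2\Delta g\big).$$
Integrate this against $\sum_Q|\nu_Q|$, using (i). Integrate it also against $\sum_Q\mathbb E|\nu_Q|$, which has density $O(w)$. The contribution of the first term of (4.2) to $\mathcal E(g)$ is then at most
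$$C\lambda\delta^{-2}(b^2m_v+r_0^2m).$$

On $[r_0,b]$, the function $r^2n_r^{-1/2}\min\{1,h^2/r^2\}$ is largest at $r=r_0$ or at $r=h$. Its values there are $r_0^2$ and $h^{5/2}b^{-1/2}$. Also $\log(b/r_0)\le C\lambda$ and $\int_\Omega\Delta g\le CD$. By (ii) and (iii), the other two terms contribute at most
$$C\lambda^2\delta^{-2}(r_0^2+h^{5/2}b^{-1/2})\,m+C\delta^4D.$$
In view of (4.1),
$$|\mathcal E(g)|\le C\lambda^{-3}m_v+C\lambda^{-2}\delta^2m+C\delta^4D .$$

By (2.1), replacing $g$ by $g_1$ changes $m$ and $m_v$ only by bounded factors. So (2.3) gives
$$\partial_v^2Sg_1(x)\ge c\lambda^{-2}m_v+c\delta^2m-C\delta^4D.$$
For small $\delta$, (2.5) now yields (3.2). This proves (a). □

**Proof of (b).** Write $e_\alpha(L)=\eta\delta^\alpha$, where $\eta>0$ is a small constant to be chosen. We may assume that $\delta$ is small. If $|f|$ and $|\nabla f|$ are $O(\delta^{-1})$ on $\Omega$, and $|\nabla^2f|=O(\delta^{-2})$, then $\|f\|_\alpha\le C\delta^{-\alpha}$. For such $f$,
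$$|Lf-f|\le C\eta\quad\text{on }K.\tag{4.3}$$

Let $\kappa$ be a smooth probability density supported in the unit ball, and let $\kappa_\delta=\delta^{-d}\kappa(\cdot/\delta)$. For $|z|\le\frac12$ and $|v|=1$ put
$$A_{z,v}(f)=\delta^2\,\partial_v^2(\kappa_\delta*Lf)(z)=\sum_yf(y)\,v^TA_{z,y}v .$$
This functional is nonnegative on convex functions. The matrices $A_{z,y}$ do not depend on $v$, and $\sum_y\|A_{z,y}\|\le CM$.

We use the variable $u=(y-z)/\delta$. Let $X_z$ be the set of nodes with $|u|\le5$. Fix a smooth function $\varphi$ with $0\le\varphi\le1$, supported in $|u|\le2$ and equal to $1-|u|^2/2$ for $|u|\le1$. With $H$ as in Section 3, define
$$q_1=\delta^{-2}H(|u_\perp|),\qquad q_2=H\big((|u_v|-2)_+\big),$$
$$\Phi=\max\Big\{0,\ \max_{u'\in X_z}\big(\varphi(u')-\delta^{-2}|u_\perp-u'_\perp|^2\big)\Big\}.$$
For $|u_\perp|<3$, the function $q_1+\Phi$ is a maximum of convex functions. For $|u_\perp|>2+\delta$ it equals $q_1$. So it is convex everywhere, and so is
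$$F=\max\{q_1+\Phi,\ q_1+q_2\}=q_1+q_2+\varphi+R,\qquad R=(\Phi-q_2)_+-\varphi .$$
The remainder $R$ vanishes for $|u|>5$. On $X_z$ we have $0\le R\le\Phi-\varphi\le1$, because $q_2=0$ on the support of $\varphi$.

Let $\vartheta>0$. Call $u\in X_z$ *bad* if some $u'\in X_z$ satisfies $|u-u'|>\vartheta$ and $|u_\perp-u'_\perp|\le\delta$. At every other node of $X_z$ we have $R\le C\vartheta$. By (4.3),
$$A_{z,v}(\varphi)\le-1+C\eta,\qquad A_{z,v}(q_2)\le C\eta.$$
Since $A_{z,v}(F)\ge0$, it follows that
$$1\le A_{z,v}(q_1)+C\eta+CM\vartheta+\sum_{y\ \mathrm{bad}}\|A_{z,y}\|.\tag{4.4}$$

We average (4.4) over $v$ uniform on the sphere and $z$ uniform in the ball $|z|\le\frac12$. For fixed $z$, a given node is bad with probability at most $C\,\#X_z\,(\delta/\vartheta)^{d-1}$. The mean of $\#X_z$ is at most $CN\delta^d$. Hence the last sum in (4.4) has mean at most $CMN\delta^{2d-1}\vartheta^{1-d}$.

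For fixed $v$ and $z_\perp$, the function $q_1$ does not depend on $z_v$ and is constant along $v$. By (4.3), the convex function
$$\xi\mapsto(\kappa_\delta*Lq_1)(z_\perp+\xi v)$$
is within $C\eta\delta^{-2}$ of a constant for $|\xi|\le\frac34$. Its second derivative therefore has integral at most $C\eta\delta^{-2}$ over $|\xi|\le\frac12$. So the mean of $A_{z,v}(q_1)$ is at most $C\eta$.

We have shown that
$$1\le C\eta+CM\vartheta+CMN\delta^{2d-1}\vartheta^{1-d}.$$
Taking $\eta$ small and $\vartheta=c/M$ gives $M^dN\delta^{2d-1}\ge c$. This completes the proof of Theorem 3. □

## 5. The approximation operators of neural networks

We finally consider operators of the form
$$Gf(x)=\ell_f(x)+\sum_{j=1}^{k}c_j(f)\,s(w_j\cdot x+b_0).\tag{5.1}$$
The hidden layer does not depend on $f$. The affine function $\ell_f$ and the coefficients $c_j(f)$ depend linearly on the samples.

The affine term is necessary. A convexity-preserving linear operator maps affine functions to affine functions. A finite logistic sum that is affine on $K$ is constant, since it is analytic and bounded on $\mathbb R^d$.

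**Theorem 4.** *Let $\epsilon>0$, and let $L$ be one of the operators (2.4) constructed for Theorem 1 or Theorem 3(a), with its parameter $\delta$. There is an operator (5.1) with the same nodes and $k\le C_\epsilon\delta^{-d-\epsilon}$ that preserves convexity on $K$ and satisfies the same error bound, with a constant depending also on $\epsilon$.*

For Lipschitz functions sampled on $X_n$, this gives the optimal error $O(n^{-1/2})$ with $O(n^{d/2+\epsilon})$ neurons. We do not claim that $G$ is positive or that its output weights are small.

**Proof.** We may assume that $\delta$ is small in terms of $\epsilon$. Write
$$Lf=LPf+\sum_y(f-Pf)(y)\,B_y,$$
where $LPf$ is affine. Replace each $B_y$ by a function $\tilde B_y$ such that
$$\sum_y\|B_y-\tilde B_y\|_{C^2(K)}\le\delta^3.\tag{5.2}$$
The error changes by $O(\delta^3\max|f|)$. For convex $f$ we have $|f-Pf|\le CD(f)$, so the Hessian changes by $O(\delta^3D(f))$. By (3.2) and $p\ge\delta^2$, convexity is still preserved.

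It remains to achieve (5.2) with networks. By (2.1), $\|B_y\|_{C^r(K)}\le C_r\delta^{-r}$ for every $r$. Let $k_0=\lceil\delta^{-1-\epsilon/d}\rceil$. For $r>4$, Jackson's theorem and Markov's inequality, applied to dyadic differences of best approximations, give polynomials of degree at most $k_0$ in each variable that lie within $C_rk_0^{4-r}\delta^{-r}$ of $B_y$ in $C^2(K)$. There are at most $\delta^{-C}$ nodes, so the sum of these errors is below $\delta^3/2$ if $r$ is large.

We now use the argument of Mhaskar [14]. Choose $b_0$ at which no derivative of $s$ vanishes. Then
$$\partial_w^\beta\,s(w\cdot x+b_0)\big|_{w=0}=s^{(|\beta|)}(b_0)\,x^\beta .$$
Replace these derivatives by difference quotients with step $\eta$. As $\eta\to0$, each of our finitely many polynomials is approximated in $C^2(K)$ by combinations of the same $(k_0+1)^d$ neurons $s(\eta j\cdot x+b_0)$, $j\in\{0,\dots,k_0\}^d$. For small $\eta$ this gives (5.2). □

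## References

[1] Z. Chen, F. Cao, The approximation operators with sigmoidal functions, Comput. Math. Appl. 58 (2009) 758–765.

[2] G.A. Anastassiou, Multivariate sigmoidal neural network approximation, Neural Netw. 24 (2011) 378–386.

[3] D. Costarelli, R. Spigler, Multivariate neural network operators with sigmoidal activation functions, Neural Netw. 48 (2013) 72–77.

[4] G. Chang, P.J. Davis, The convexity of Bernstein polynomials over triangles, J. Approx. Theory 40 (1984) 11–28.

[5] T. Sauer, Multivariate Bernstein polynomials and convexity, Comput. Aided Geom. Design 8 (1991) 465–478.

[6] P. Choné, H. Le Meur, Non-convergence result for conformal approximation of variational problems subject to a convexity constraint, Numer. Funct. Anal. Optim. 22 (2001) 529–547.

[7] T.S. Motzkin, W. Wasow, On the approximation of linear elliptic differential equations by difference equations with positive coefficients, J. Math. and Phys. 31 (1953) 253–259.

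[8] A.S. Shvedov, Coconvex approximation of functions of several variables by polynomials, Mat. Sb. 115 (1981) 577–589.

[9] B. Amos, L. Xu, J.Z. Kolter, Input convex neural networks, in: Proc. 34th International Conference on Machine Learning, 2017, pp. 146–155.

[10] Y. Park, Y. Kim, Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions, arXiv:2611.24325, 2026.

[11] A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, J.W. Siegel, Sampling and reconstruction of convex functions, arXiv:2606.04190, 2026.

[12] S. Janson, J. Tysk, Preservation of convexity of solutions to parabolic equations, J. Differential Equations 206 (2004) 182–226.

[13] J. Beck, W.W.L. Chen, Irregularities of Distribution, Cambridge University Press, Cambridge, 1987.

[14] H.N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996) 164–177.
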